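# An Exact Diophantine Criterion for Global Stabilization of Discrete-Time Strict-Feedback Systems with Nonlinearly Periodic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This brief determines when unknown periodic disturbances can be learned fast enough to keep a discrete-time strict-feedback system of order $n$ bounded from every initial state. The nonlinearities may depend on time and are known up to these disturbances and a bounded residual. Their sensitivities to the state and to the disturbances grow at most like $(\ln|\eta|)^\gamma$ and $|\eta|(\ln|\eta|)^\gamma$, and the disturbances have Hölder–Zygmund smoothness $s$. Let $\tau=n\gamma/s$, let $\omega$ be the ratio of the sampling period to the disturbance period, and let $\langle\cdot\rangle$ be the distance to the nearest integer. For one disturbance, all such plants are stabilizable if $\tau<1$. For $\tau=1$, this holds if and only if $\omega$ is not badly approximable. For $\tau>1$, it holds if and only if $\liminf_{q\to\infty}(q\ln^2q)^\tau\langle q\omega\rangle=0$. For plants affine in the disturbance, $\ln^2q$ is replaced by $\ln q$. The criteria are proved for finitely many disturbances with different periods, and the controller for the general class does not use the periods.

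## I. Introduction

Periodic disturbances often enter a plant through its nonlinearities. Chen [1] identified such terms by feeding a Fourier series expansion (FSE) into a neural network. Wang, Li and He [2] added composite learning and a switching mechanism to obtain global control of continuous-time strict-feedback systems. In these designs the FSE truncation error is a bounded residual, which feedback dominates. In discrete time, high gain cannot dominate uncertainty, so the disturbances have to be learned. Periodic adaptive laws do this when the period is an integer number of samples [3]–[5], and a robust variant treats almost periodic parameters [6].

The limits of discrete-time feedback have been studied in a separate line of work. For scalar plants with one unknown constant coefficient, the critical growth exponent is $4$ [7], [8]. It drops to $3\sqrt3/2$ if the exponent is also unknown [9]. Nonlinear constant parameters are treated in [10], and an unknown Lipschitz function has critical constant $3/2+\sqrt2$ [11]. Two issues appear not to have been raised: i) if the sampling clock is not synchronized with the disturbance, no phase is visited twice, and it is unclear what periodicity is then worth; ii) nonlinear entry of the disturbance is regarded as harder than linear entry [2, Remark 1], but this difference has not been measured.

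This brief settles both issues for a discrete-time counterpart of the system in [2], with known nonlinearities of logarithmically superlinear growth. The contributions are as follows.

1. A necessary and sufficient condition for global stabilizability of this class is obtained for every order, every smoothness $s>0$ and every finite set of periods, including the critical cases. The condition is arithmetic.
2. The exact condition is also obtained for plants affine in the disturbances. For $\tau>1$, the two conditions differ by one logarithm.
3. The controller for the general class needs no periods, no bound on the residual, and no monotonicity or excitation assumption. The impossibility results hold even with known periods and zero residual.

*Notation:* $|\cdot|$ is the maximum norm, $|\cdot|_2$ the Euclidean norm, and $\ln^+x=\max(0,\ln x)$. Constants $C$ may depend on $n,m,s,\gamma,L$, and constants $C_M$ also on $M$.

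## II. Problem Formulation and Lemmas

### A. Problem Formulation

Consider, for $t=0,1,\dots$,
$$
\eta_i(t+1)=F_i(t,\bar\eta_i(t),p(t))+\eta_{i+1}(t)+d_i(t),\qquad 1\le i\le n, \tag{1}
$$
where $\bar\eta_i=(\eta_1,\dots,\eta_i)$, the state $\eta=\bar\eta_n$ is measured, and $\eta_{n+1}=u$ is the input. The periodic disturbance is
$$p(t)=(p_1(t\omega_1),\dots,p_m(t\omega_m)).$$
Each $p_\ell:\mathbb R\to[0,1]$ is unknown and $1$-periodic. The number $\omega_\ell\in[0,1)$ is the sampling period divided by the period of channel $\ell$, modulo $1$.

**Assumption 1.** The $F_i$ are known. There are known $L\ge1$ and $\gamma>0$ such that $|F_i(t,0,v)|\le L$ and
$$
|F_i(t,x,v)-F_i(t,x',v')|\le L(\ln\rho)^\gamma\big(|x-x'|+\rho|v-v'|\big)
$$
for all $t$, all $\rho\ge e$, all $|x|,|x'|\le\rho$ and all $v,v'\in[0,1]^m$.

**Assumption 2.** A number $s>0$ is known; put $r=\lfloor s\rfloor+1$. There is an unknown integer $M\ge1$ such that, on every interval $I$, each $p_\ell$ is within $M|I|^s$ of a polynomial of degree less than $r$. Moreover, $|d_i(t)|\le D$ for an unknown $D$.

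**Remark 1.** The first part of Assumption 2 is Hölder–Zygmund smoothness. It says that the best FSE with $k$ harmonics has error $O(k^{-s})$ [12]. Any unknown bounded term, such as a Gaussian network with unknown weights, can be included in $d_i$. Some knowledge of $F_i$ at infinity is unavoidable by [11].

The plant is called *stabilizable* if one causal state feedback keeps $\eta$ and $u$ bounded for every $\eta(0)$ and all $p,d$ satisfying Assumption 2. It is called *affine* if every $F_i$ is affine in $v$. Define
$$
\tau=\frac{n\gamma}{s},\qquad \delta(x)=\max_{\ell}\ \min_{1\le q\le x}\langle q\omega_\ell\rangle,\qquad
Q_j(x)=\begin{cases}x,&\tau\le1,\\ x(\ln x)^j,&\tau>1,\end{cases}
$$
where $q$ is an integer. The two criteria are
$$
\liminf_{x\to\infty}Q_j(x)^\tau\,\delta(x)=0,\qquad j=1,2. \tag{C$j$}
$$
Both hold when $\tau<1$, since $\delta(x)\le1/x$ by Dirichlet's theorem.

### B. Lemmas

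**Lemma 1** ([13]). The increasing continued-fraction denominators $q_i$ of an irrational $\omega$ satisfy $q_{i+2}\ge2q_i$, $\langle q_i\omega\rangle<1/q_{i+1}$, and $\langle k\omega\rangle>1/(2q_i)$ for $0<k<q_i$.

The next lemma applies the construction of Kolmogorov and Tikhomirov [14] to a subset of the circle.

**Lemma 2.** Let $S\subset[0,1)$ meet $K_\nu$ dyadic intervals of length $2^{-\nu}$. For each $M$ and $\nu$, there is a family of at most $\exp(C\sum_{\nu'\le\nu}K_{\nu'})$ functions $S\to[0,1]$ that approximates on $S$, within $2M2^{-\nu s}$, every $p_\ell$ satisfying Assumption 2. Also,
$$|p_\ell(\theta)-p_\ell(\theta')|\le CM|\theta-\theta'|^{\min(s,1)/2}.$$

*Proof:* Construct piecewise polynomial approximants by induction on $\nu$, starting from zero. On an interval of depth $\nu$, the polynomial of Assumption 2 differs from the preceding approximant by a polynomial bounded by $(1+2^{s+1})M2^{-\nu s}$. This $r$-dimensional ball is covered by $e^C$ balls of radius $M2^{-\nu s}$. Choose one center for each of the $K_\nu$ intervals, and clip the final approximant to $[0,1]$.

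For the last claim, let $x=|\theta-\theta'|\le1$ and take an interval of length $\sqrt x$ containing both points. Its polynomial has error at most $Mx^{s/2}$ and is bounded by $2M$. Its derivative is therefore at most $CM/\sqrt x$ by Markov's inequality. ∎

**Lemma 3.** Let $q_i$ be as in Lemma 1. If $\sup|f_i|\le Kq_i^{-s}$ and $\sup|f_i^{(r)}|\le Kq_i^{r-s}$, then on every interval $I$ the function $\sum_i f_i$ is within $CK|I|^s$ of a polynomial of degree less than $r$.

*Proof:* Replace the terms with $q_i|I|\le1$ by their Taylor polynomials and discard the rest. Since $0<s<r$, both errors are geometric sums bounded by $CK|I|^s$. ∎

## III. Main Results

### A. Switching Learning Control Laws

Fix
$$\Lambda=\ln(2n)+mn\big(3+\ln(2+4^r)\big)+rm(n\gamma+1).$$
The controller has a *level* $B$, which is a power of two. Put
$$
g=12nL\big((2+2\Lambda)B\big)^\gamma,\qquad \varepsilon=e^{-\Lambda}g^{-n},\qquad
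\|\eta\|_B=\max_i g^{1-i}|\eta_i|,\qquad R=\max(e^B,\|\eta\|_B).
$$
Thus $\varepsilon$ is a constant multiple of $B^{-s\tau}$. The initial level is taken so large that, at all levels,
$$
2g^{2n}\le e^B,\qquad \ln(2/\varepsilon)\le(n\gamma+1)\ln B,\qquad \ln B>r. \tag{2}
$$

*Switching mechanism.* Time is divided into *blocks* of $n$ steps, and $R$ is evaluated at the start of each block. At that moment, $B$ is doubled until
$$\ln R\le(1+2\Lambda)B. \tag{3}$$
A *window* consists of $B$ blocks, or $N=nB$ steps. A new window opens when the level changes or the current window ends. Learning restarts in each window.

*Predictor.* A vector $v\in[0,1]^{mN}$ is a guess for the samples of $p$ in the window, and $v^*$ is the true vector. In a block starting at $t$, let $v_j$ be the guess for $p(t+j)$. Set $\xi(0)=\eta(t)$ and
$$
\xi_i(j+1)=F_i(t+j,\bar\xi_i(j),v_j)+\xi_{i+1}(j),\qquad \xi_{n+1}(j)=u(t+j).
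$$
The triangular structure gives
$$\xi_i(n)=u(t+i-1)+Y_i(v),$$
where $Y_i$ depends only on $\eta(t)$ and the inputs $u(t),\dots,u(t+i-2)$. The inputs are *admissible* if each $-u(t+i-1)$ lies in the range of $Y_i$, which is a compact interval. At the end of the block, the prediction errors
$$
\zeta_{ij}(v)=\frac{\eta_i(t+j+1)-\eta_{i+1}(t+j)-F_i(t+j,\bar\eta_i(t+j),v_j)}{g^{i+j}R},\qquad 1\le i\le n,\ \ 0\le j<n,
$$
are known functions of $v$.

*Law I (general plants).* Let $G=\lceil2+2\tau\max(s,1)\rceil$. Define a finitely supported distribution $\pi$ on guesses by treating the channels independently as follows.

- Draw $\hat M\in\{1,\dots,B\}$, $\nu\in\{0,\dots,B\}$ and $\hat\omega\in B^{-G}\mathbb Z\cap[0,1)$ uniformly.
- Draw $f$ uniformly from the family of Lemma 2 for $\hat M$, $\nu$ and $S=\{t\hat\omega\bmod1:0\le t<N\}$.
- Use $(f(t\hat\omega\bmod 1))_{0\le t<N}$ as the guess for that channel.

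The distribution only supplies weights, and the controller is deterministic. Put $\lambda_j=2^j\varepsilon/4$ for $0\le j\le J=\lceil\log_2(2/\varepsilon)\rceil$. At the start of a window, initialize sets $V_{ij}$ to the support of $\pi$. In each block, define
$$
V_{ij}(y)=\{v\in V_{ij}:|Y_i(v)-y|\le2\lambda_jg^{n+i-1}R\},\qquad \Psi_i(y)=\prod_{j=0}^J\pi(V_{ij}(y)).
$$
For $i=1,\dots,n$ in turn, choose a maximizer $\hat y_i$ of $\Psi_i$ and set $u(t+i-1)=-\hat y_i$. Moving $y$ to the nearest point of the range of $Y_i$ only enlarges the sets, so we take $\hat y_i$ in that range. After the block, replace $V_{ij}$ by $V_{ij}(y_i)$, where $y_i=\eta_i(t+n)-u(t+i-1)$.

*Law II (affine plants, known periods).* Choose $q_\ell\le B/\ln B$ minimizing $\langle q_\ell\omega_\ell\rangle$. Let $\Theta v$ list, for every $\ell$, the $r$th differences of channel $\ell$ with lag $q_\ell$ that fit in the window. Write $\zeta^k$ for the error vector of block $k=0,\dots,B-1$. In block $k$, let $\hat v^k$ minimize
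$$
\mathcal J_k(v)=\varepsilon^2|v|_2^2+|\Theta v|_2^2+\sum_{k'<k}|\zeta^{k'}(v)|_2^2
$$
over $[0,1]^{mN}$. Apply the admissible inputs $u(t+i-1)=-Y_i(\hat v^k)$.

**Remark 2.** Law I is a multiscale form of the halving algorithm [15]. Multiscale version spaces and entropy potentials appear in online regression in [16], [17]. Law II is regularized least squares, and its analysis uses the standard determinant argument [18]. Law I is not claimed to be computationally efficient.

### B. Stability Analysis

**Lemma 4.** Suppose that (3) holds, $D\le R$, and the inputs are admissible. Then $\|\eta(t+n)\|_B\le2g^nR$. For all guesses $v,v'$,
$$
\|\eta(t+n)-\xi(n;v)\|_B\le2ng^nR\,|\zeta(v)|, \tag{4}
$$
$$
|\zeta(v)-\zeta(v')|\le\frac{|v-v'|}{2n},\qquad |\zeta(v^*)|\le\frac{D}{2nR}. \tag{5}
$$

*Proof:* Give $\eta_i(t+j)$ and $\xi_i(j)$, including the inputs, the rank $i+j\le2n$. We claim that, for every $v$, entries of rank $\sigma$ are at most $2g^{\sigma-1}R$ in modulus. This is clear for $\sigma=1$.

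Assume the claim below rank $\sigma$, and put $\rho=2g^{\sigma-2}R$. By (2) and (3), $L(\ln\rho)^\gamma\le g/(12n)$. A term $F_i$ or $F_i+d_i$ evaluated at entries of lower rank is therefore at most
$$L+\frac{g\rho}{12n}+R\le\frac{g\rho}{4n}.$$
Unrolling the recursion writes an entry of rank $\sigma$ as at most $n$ such terms plus either $\eta_\sigma(t)$ or an input of rank $\sigma$. By admissibility, that input is itself minus a sum of at most $n$ such terms. The entry is thus at most $g^{\sigma-1}R+g\rho/2=2g^{\sigma-1}R$. This proves the claim and the first assertion.

Let $E_\sigma$ be the largest difference between true and predicted entries of rank at most $\sigma$. The same unrolling gives $E_1=0$ and
$$E_\sigma\le\tfrac g{12}E_{\sigma-1}+ng^{\sigma-1}R|\zeta(v)|.$$
Hence $E_\sigma\le2ng^{\sigma-1}R|\zeta(v)|$, which gives (4). The first bound in (5) follows from Assumption 1 with $\rho=2g^{i+j-1}R$. The second follows from $\zeta_{ij}(v^*)=d_i(t+j)/(g^{i+j}R)$. ∎

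If block $k$ of a window starts at $t$ with $R=R_k$, put $z_k=\|\eta(t+n)\|_B/(g^nR_k)$. Call a level *good* if, in every window at that level, the executed blocks satisfy
$$
\sum_k\ln^+(z_k/\varepsilon)\le\Lambda B. \tag{6}
$$

**Lemma 5.** Fix $\omega_1,\dots,\omega_m$, $M$ and $D$. Law I has infinitely many good levels under (C2). For affine plants with $\tau>1$, Law II has infinitely many good levels under (C1).

*Proof:* Take $B$ so large that $M\le B$ and $D\le\varepsilon e^B/4$.

*Step 1: Halving in Law I.* Let $U_j$ be the set of support points of $\pi$ with $|v-v^*|\le\lambda_j$. By (4) and (5), each $v\in U_j$ satisfies
$$|Y_i(v)-y_i|=|\xi_i(n;v)-\eta_i(t+n)|\le2\lambda_jg^{n+i-1}R.$$
So $U_j\subset V_{ij}$ throughout the window.

Put $z_{ki}=|y_i-\hat y_i|/(g^{n+i-1}R)$. Then $z_k=\max_iz_{ki}\le2$. The sets $V_{ij}(y_i)$ and $V_{ij}(\hat y_i)$ are disjoint whenever $z_{ki}>4\lambda_j$. The number $j_0$ of such indices $j$ is at least $\log_2(z_{ki}/\varepsilon)$. For each of them, the product of the two masses is at most $\pi(V_{ij})^2/4$. Therefore
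$$
\Psi_i(y_i)^2\le\Psi_i(y_i)\Psi_i(\hat y_i)\le4^{-j_0}\prod_j\pi(V_{ij})^2 .
$$
The product $\prod_j\pi(V_{ij})$ starts at $1$ and never falls below $\prod_j\pi(U_j)$. Summing its logarithmic decrements over $k$ and $i$ yields
$$
\sum_k\ln^+(z_k/\varepsilon)\le nW,\qquad W=\sum_{j=0}^J\ln\frac1{\pi(U_j)}. \tag{7}
$$

*Step 2: Estimate of $W$.* Fix a channel. Assumption 2 is invariant under shifts, so the initial phase of the window can be absorbed into $p_\ell$. Take $\hat M=M$ and a grid point $\hat\omega$ with $|\hat\omega-\omega_\ell|\le B^{-G}$. By Lemma 2, replacing $\omega_\ell$ by $\hat\omega$ changes the samples by at most
$$CM(nB^{1-G})^{\min(s,1)/2}=o(\varepsilon),$$
which is below $\lambda_0/2$ for large $B$.

Let $\nu(j)$ be the least $\nu\ge0$ with $4M2^{-\nu s}\le\lambda_j$. The family of depth $\nu(j)$ contains a guess within $\lambda_j$ of the true samples. Since $\lambda_j<1$, each depth occurs for at most $s+1$ indices $j$. The largest depth $\nu^*=\nu(0)$ satisfies $2^{\nu^*}\le C_MB^\tau$, so $\nu^*\le B$ for large $B$. Drawing $(\hat M,\nu,\hat\omega)$ costs $C\ln B$ for each of the $J+1\le C\ln B$ scales. The channel thus contributes to $W$ at most
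$$
C\ln^2B+C\sum_{\nu=0}^{\nu^*}(\nu^*-\nu+1)K_\nu. \tag{8}
$$
Since $K_\nu\le2^\nu$, we have $W=o(B)$ when $\tau<1$. All large levels are then good.

For $\tau\ge1$, let $1\le x\le B$ and choose $q\le x$ with $\langle q\omega_\ell\rangle\le\delta(x)$. Splitting time into residue classes modulo $q$ covers $S$ by $q$ arcs of length at most $(N/q)\langle q\hat\omega\rangle$. Hence
$$K_\nu\le\min(2^\nu,2x)+2^\nu N\big(\delta(x)+B^{1-G}\big).$$
Substitute this into (8), split the sum at $2^\nu=2x$, and use $G\ge\tau+2$. This gives
$$
W\le C_M\Big[\ln^2B+x\big(1+\ln^+(B^\tau/x)\big)^2+B^{\tau+1}\delta(x)\Big]. \tag{9}
$$
Let $x\to\infty$ along a sequence realizing (C2). For a fixed $\kappa\ge1$, let $B$ be the power of two in $[\kappa Q_2(x),2\kappa Q_2(x))$. The first and third terms in brackets are $o(B)$. The second is at most $B(1+\ln2\kappa)^2/\kappa$ if $\tau=1$, and eventually at most $\tau^2B/\kappa$ if $\tau>1$. For $\kappa$ large enough, $nW\le B$ eventually, and (7) gives (6).

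*Step 3: Law II.* Along a sequence realizing (C1), take $B\in[2x\ln x,4x\ln x)$. Eventually $B/\ln B\ge x$. An $r$th difference annihilates polynomials of degree less than $r$, so for large $x$,
$$|\Theta v^*|\le2^rM(r\delta(x))^s\le\varepsilon.$$
Together with (5), this gives $\mathcal J_k(v^*)\le3mN\varepsilon^2$ for all $k\le B$.

Let $-\Phi_k$ be the linear part of $\zeta^k$, and put
$$A_k=\varepsilon^2I+\Theta^T\Theta+\sum_{k'<k}\Phi_{k'}^T\Phi_{k'},\qquad \mathcal J_k^*=\mathcal J_k(\hat v^k).$$
On the cube, optimality gives $\mathcal J_k(v)\ge\mathcal J_k^*+(v-\hat v^k)^TA_k(v-\hat v^k)$. Add $|\zeta^k(v)|_2^2$ and minimize. With $\zeta=\zeta^k(\hat v^k)$, we obtain
$$
\mathcal J_{k+1}^*-\mathcal J_k^*\ge\zeta^T(I+\Phi_kA_k^{-1}\Phi_k^T)^{-1}\zeta\ge|\zeta|_2^2\,\frac{\det A_k}{\det A_{k+1}} .
$$
By (4), $z_k\le2n|\zeta|$. Since $\ln^+(XY)\le\ln X+Y$ for $X\ge1$ and $Y\ge0$,
$$
\ln^+\frac{z_k}\varepsilon\le\ln(2n)+\frac12\ln\frac{\det A_{k+1}}{\det A_k}+\frac{\mathcal J_{k+1}^*-\mathcal J_k^*}{2\varepsilon^2}. \tag{10}
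$$
Each row of $\Phi_k$ involves one time instant, so (5) gives $\sum_k\Phi_k^T\Phi_k\preceq I$. Hence $\det A_k\le(2+4^r)^{mN}$. The integer matrix $\Theta$ has $mN-r\sum_\ell q_\ell$ independent rows, so
$$\det A_0\ge\varepsilon^{2r\sum_\ell q_\ell}\det(\Theta\Theta^T)\ge\varepsilon^{2rmB/\ln B}.$$
Summing (10), and using (2) and the definition of $\Lambda$, proves (6). ∎

**Theorem 1.** Let Assumptions 1 and 2 hold.

(i) Under (C2), Law I stabilizes (1) without using $\omega_1,\dots,\omega_m$, $M$ or $D$.

(ii) If the plant is affine, $\tau>1$ and (C1) holds, then Law II stabilizes (1) using $\omega_1,\dots,\omega_m$, but not $M$ or $D$.

*Proof:* Suppose that the level is doubled infinitely often. Each round of doubling terminates, so some block is executed at a level with $e^B\ge D$. From then on, Lemma 4 and (2) show that whenever a level $B$ is left,
$$\ln\|\eta\|_{2B}\le\ln\|\eta\|_B\le(2+2\Lambda)B=(1+\Lambda)\,2B.$$
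Thus no later level is skipped, and each starts with $\ln R\le(1+\Lambda)B$. By Lemma 5, one of these levels is good.

At that level, put $a_k=\ln R_k$ and $\vartheta_k=\ln^+(z_k/\varepsilon)$. Since $g^n\varepsilon=e^{-\Lambda}$, we have $a_{k+1}\le\max(B,\ a_k-\Lambda+\vartheta_k)$. By induction and (6),
$$
a_k\le\max(B,\ a_0-k\Lambda)+\Lambda B\le(1+2\Lambda)B .
$$
The window is therefore completed, and it ends with $a_B\le(1+\Lambda)B$. The same argument applies to every later window. The level is never left, which is a contradiction.

Hence $B$ is eventually constant, and (3) bounds the state at block starts. The $F_i$ are bounded on bounded sets, uniformly in $t$ and $v$. So the admissible inputs and the intermediate states are bounded too. ∎

### C. Necessity of the Criteria

Let $\varphi(y)=y(\ln(e+|y|))^\gamma$, and consider (1) with
$$
F_1=(1+h_t(v))\,\varphi(\eta_1),\qquad F_2=\dots=F_n=0,\qquad d=0. \tag{11}
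$$
If the maps $h_t:[0,1]^m\to[0,1]$ are $1$-Lipschitz, then Assumption 1 holds for some $L$.

**Theorem 2.**

(i) If (C1) fails, the time-invariant affine plant (11) with $h_t(v)=(v_1+\dots+v_m)/m$ is not stabilizable.

(ii) If (C2) fails, there are $1$-Lipschitz maps $h_t$, depending on $t$ and on $\omega_1,\dots,\omega_m$, for which (11) is not stabilizable.

In both cases there is an $M$ with the following property. For every causal feedback, some initial state and some $p$ satisfying Assumption 2 with this $M$ give $|\eta_1(kn)|\ge e^k$ for all $k$.

*Proof:* Write $Q=Q_1$ in case (i) and $Q=Q_2$ in case (ii). Failure of the criterion means that $\tau\ge1$ and, for some $c>0$ and all large $x$,
$$\delta(x)\ge c\,Q(x)^{-\tau}. \tag{12}$$
Some $\omega_\ell$ is therefore irrational. Set $p_\ell=0$ in the rational channels. As in [11], we repeatedly choose between two plants that agree on the past.

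*Step 1: Admissible disturbances.* Put
$$C_s=\frac2{1-2^{-s/2}},\qquad b=\max(e^s,\,9+8C_s),\qquad \alpha=\frac{s(\tau-1)}2 .$$
A large constant $K$ will be fixed in Step 4. For an irrational channel $\ell$, let $q_1<q_2<\cdots$ be its denominators that are at least $4n$. Set
$$w_i=\min\big(Kq_i^{-s},\ q_i^{-s/2}/(2C_s)\big).$$
By Lemma 1,
$$
w_{i+1}\le w_i(q_i/q_{i+1})^{s/2},\qquad \sum_{i'\ge i}w_{i'}\le C_sw_i,\qquad \sum_iw_i\le\tfrac12 .
$$
Let $k_i=1$ in case (i). In case (ii), let
$$k_i=1+\big\lfloor\tfrac s2\log_b\min(q_{i+1}/q_i,\ q_i^{\tau-1})\big\rfloor .$$
Put $t_0=0$ and $t_i=k_iq_i$. Since $\ln b\ge s$, we have $q_i\le t_i<q_{i+1}$.

Fix a smooth even function $\beta:\mathbb R\to[0,1]$ supported in $(-1,1)$, with $\beta(0)=1$. For $t$ in the $i$th *range* $[t_{i-1},t_i)$, define an amplitude and a bump by
$$
\chi_t^\ell=w_ib^{-\lfloor t/q_i\rfloor},\qquad \beta_t^\ell(\theta)=\beta\big(4q_i\langle\theta-t\omega_\ell\rangle\big).
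$$
Since $b^{k_i-1}\le\min\big((q_{i+1}/q_i)^{s/2},q_i^\alpha\big)$, the amplitudes are nonincreasing in $t$, and
$$
\chi_t^\ell\ge w_i\quad(t<q_i),\qquad \chi_t^\ell\ge w_iq_i^{-\alpha}\quad(t<t_i). \tag{13}
$$
By Lemma 1, the bumps of any $q_i$ consecutive times in range $i$ have disjoint supports. Also, for $t$ in range $i$,
$$\beta_t^\ell(t'\omega_\ell)=0\quad\text{if }0<|t-t'|<q_i. \tag{14}$$

Call the multiples of $n$ *rounds*. Let $\chi_t=\max_\ell\chi_t^\ell$, attained at the channel $\ell(t)$. Starting from zero, at round $t$ we add $c_t\beta_t^{\ell(t)}$ to $p_{\ell(t)}$, where $0\le c_t\le\chi_t$.

The bumps added to one channel in range $i$ have a sum bounded by $2w_i$, with $r$th derivative bounded by $Cw_iq_i^r$. For any choice of the $c_t$, the limit $p_\ell$ therefore takes values in $[0,1]$. By Lemma 3, it satisfies Assumption 2 with an $M$ independent of these choices.

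*Step 2: Two choices at each round.* We show that round $t$ offers two choices whose values of $h_t(p(t))$ differ by at least $\chi_t/(4m)$. The values of $h$ at all other times before $t+n$ agree, and later rounds change none of these values.

In case (i), take $c_t=0$ or $c_t=\chi_t$. Here $t<q_i$ throughout range $i$, and $q_i\ge n$. By (14), the bump vanishes at all earlier sampled phases and at the next $n-1$. This gives the claim.

In case (ii), let $\psi$ be the $1$-periodic function that equals $0$ on $[-\frac18,\frac18]$, equals $\frac14$ on $[\frac38,\frac58]$, and is linear in between. Define
$$h_t(v)=\chi_t\,\psi(v_{\ell(t)}/\chi_t)$$
at rounds, and $h_t=0$ at other times. These maps are $1$-Lipschitz and do not depend on the feedback. Choose $c_t\in[0,\chi_t)$ so that the current value of $p_{\ell(t)}$ at time $t$ is either $0$ or $\chi_t/2$ modulo $\chi_t$.

Let $t$ lie in range $i$ of that channel. By (14) and disjointness of supports, later bumps in range $i$ add at most $\chi_t/(b-1)$ at this phase. A later range $i'$ adds at most $w_{i'}/(b-1)$, because only its bumps at times $t'\ge q_{i'}$ can contribute. Since $w_{i+1}\le\chi_t$, the total is at most
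$$\frac{(1+C_s)\chi_t}{b-1}\le\frac{\chi_t}8 .$$
Thus $h_t(p(t))$ remains $0$ or $\chi_t/4$, as chosen.

*Step 3: Growth in one round.* Put
$$a_t=\ln|\eta_1(t)|,\qquad \Gamma_t=c_0\chi_ta_t^{n\gamma},\qquad c_0=\frac{2^{-n-(n-1)\gamma}}{4m}.$$
We claim that if $\Gamma_t\ge1$ and $a_t$ exceeds a constant depending only on $n,m,\gamma$, then one of the two choices gives
$$a_{t+n}\ge a_t+\ln\Gamma_t. \tag{15}$$

Both choices produce the same states through time $t$, and hence the same inputs through time $t$. Later inputs do not affect $\eta_1$ through time $t+n$. Let $\Delta_j$ be the distance between the two values of $\eta_1(t+j)$. Since $\chi_t\ge a_t^{-n\gamma}$, for large $a_t$ we have
$$\Delta_1\ge\frac{\chi_ta_t^\gamma e^{a_t}}{4m}\ge4e^{a_t/2}.$$
We have $\varphi'(y)\ge(\ln(e+|y|))^\gamma$, and at least half of any interval of length $\Delta$ lies in $|y|\ge\Delta/4$. Inductively, for $1\le j<n$,
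$$\Delta_{j+1}\ge\tfrac12\Delta_j\big(\ln(\Delta_j/4)\big)^\gamma\ge\tfrac12(a_t/2)^\gamma\Delta_j\ge\Delta_j .$$
One of the two final values has modulus at least $\Delta_n/2\ge\Gamma_te^{a_t}$. This proves (15), and we always make that choice.

*Step 4: The growth never stops.* We prove by induction that $\Gamma_t\ge e$ at every round. By (15), this gives $a_t\ge a_0+t/n$ and hence the theorem. The lower bounds required of $K$ below depend only on $c,n,m,s,\gamma$.

Given $K$, choose $x_0$ beyond the denominators of the rational $\omega_\ell$, so large that (12) holds for $x\ge x_0$ and $w_i=Kq_i^{-s}$ whenever $q_i\ge x_0$. Choose $\bar t$ so that every irrational channel has some $q_i\in[x_0,\bar t]$. Finally, take $a_0$ so large that Step 3 applies and $c_0\chi_ta_0^{n\gamma}\ge e$ for $t\le\bar t$. This settles the rounds up to $\bar t$.

Recall that $n\gamma=s\tau$. If $q_i\ge x_0$, then at any round $t\in[q_i/2,t_i)$ with $a_t\ge t/n$, (13) gives
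$$
\Gamma_t\ge c_0K(2n)^{-s\tau}q_i^{\alpha}\ge e\,q_i^{\alpha} \tag{16}
$$
for large $K$.

Now let $t>\bar t$ be a round, and assume the claim at all earlier rounds. Let $x=q_i$ be the largest denominator not exceeding $t$ among all irrational channels. The indices $i$ and $i+1$ below refer to its channel. If $t<t_i$, then (16) applies. Otherwise, there are at least $t_i/(4n)$ earlier rounds in $[x/2,t_i)$, so (15) and (16) give
$$
a_t\ge\frac{k_ix}{4n}(1+\alpha\ln x). \tag{17}
$$
Two cases remain.

- Suppose $q_{i+1}\le x^\tau$. Since $t<q_{i+1}$, (13) gives $\chi_t\ge Kx^{-s\tau}$. With $a_t\ge x/n$, we obtain $\Gamma_t\ge c_0Kn^{-s\tau}\ge e$.
- Suppose $q_{i+1}>x^\tau$. In case (ii), $k_i\ge\alpha\log_bx$. So in both cases (17) gives $a_t\ge c'Q(x)$, with $c'>0$ independent of $K$. The channel attaining $\delta(x)$ is irrational. Its first denominator $q'>x$ exceeds $t$, and $\delta(x)<1/q'$ by Lemma 1. By (12) and (13),
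$$\chi_t\ge K(q')^{-s}\ge Kc^sQ(x)^{-s\tau}.$$
Hence $\Gamma_t\ge c_0Kc^s(c')^{s\tau}\ge e$.

This completes the induction. ∎

**Corollary 1.** Fix $n,m,s,\gamma$ and $\omega_1,\dots,\omega_m$. All plants satisfying Assumption 1 for some $L$ are stabilizable if and only if (C2) holds. All affine ones are stabilizable if and only if (C1) holds. For $m=1$, the following statements apply to both classes.

(a) If $\omega$ is rational, every $\gamma$ is allowed. If $\omega$ has irrationality exponent $\mu(\omega)\in[2,\infty]$, the class is stabilizable for $\gamma<\gamma^*$ and not for $\gamma>\gamma^*$, where
$$\gamma^*=\frac{s\,(\mu(\omega)-1)}{n}.$$

(b) For $\gamma=s/n$, the class is stabilizable exactly when $\omega$ is not badly approximable.

(c) For $\gamma>s/n$, the ratios $\omega$ that permit stabilization form a null set of Hausdorff dimension $2s/(s+n\gamma)$.

*Proof:* The equivalences follow from Theorems 1 and 2, since (C1) and (C2) coincide for $\tau\le1$. For $m=1$, criterion (C$j$) is equivalent to $\liminf_{q\to\infty}Q_j(q)^\tau\langle q\omega\rangle=0$. By definition, $\mu(\omega)-1$ is the supremum of the $\theta$ for which $\langle q\omega\rangle<q^{-\theta}$ infinitely often. Badly approximable means $\liminf q\langle q\omega\rangle>0$. This gives (a) and (b).

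For $\theta>1$, the Jarník–Besicovitch theorem states that the set of $\omega$ with $\langle q\omega\rangle<q^{-\theta}$ infinitely often has dimension $2/(1+\theta)$ [19]. The set in (c) is contained in this set for $\theta=\tau$ and contains it for every $\theta>\tau$. ∎

## IV. Examples

The following examples are exact consequences of the theorems.

*Example 1 (choice of the sampling period).* Take $s=1/2$ and
$$y(t+1)=(1+p_1(t\omega))\,y(t)\sqrt{\ln(e+|y(t)|)}+u(t)+d(t).$$
Here $\tau=1$. The plant is stabilizable for $\omega=e-2$, whose partial quotients are unbounded. No feedback stabilizes it for $\omega=\sqrt2-1$, whose partial quotients are bounded.

*Example 2 (linear versus nonlinear entry).* Let $\tau=2$ and $m=1$. Choose the partial quotients of $\omega$ so that $q_{i+1}/(q_i^2\ln^3q_i)\to1$. By Lemma 1, (C1) holds and (C2) fails. Every affine plant in the class is stabilizable, but some nonlinearly parameterized plant with the same growth is not.

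*Example 3 (two periods).* Construct $\omega_1$ and $\omega_2$ with all partial quotients equal to $1$, except at infinitely many jumps with $q_{i+1}\ge q_i^{\,i}$. Place the jumps alternately, so that the jump intervals $[q_i,q_{i+1})$ of the two numbers are disjoint. Both numbers are Liouville, so either disturbance alone can be tolerated for every $\gamma$. However, every large $x$ lies in an interval $[q_i,q_{i+1})$ with $q_{i+1}\le2q_i$ for one of them. Lemma 1 then gives $\delta(x)>1/(4x)$. With both disturbances present, the class is stabilizable only for $\gamma<s/n$.

## V. Conclusion

For discrete-time strict-feedback systems satisfying Assumptions 1 and 2, global stabilizability of the class is decided by the ratio $n\gamma/s$ and by rational approximation of the sampling ratios. Near-resonance helps the controller, and badly approximable ratios are the worst. When $n\gamma>s$, nonlinear entry of the disturbances costs exactly one logarithm in the criterion. The plant exhibiting this last gap depends explicitly on time, and it remains open whether a time-invariant one exists. The results concern boundedness and make no claim about tracking accuracy or exact sampled-data models.

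## References

[1] W. Chen, "Adaptive backstepping dynamic surface control for systems with periodic disturbances using neural networks," *IET Control Theory Appl.*, vol. 3, 2009.

[2] X. Wang, Z. Li, and Z. He, "Globally composite-learning-based intelligent fast finite-time control for uncertain strict-feedback systems with nonlinearly periodic disturbances," arXiv:2304.07497, 2023.

[3] K. Abidi and J.-X. Xu, "A discrete-time periodic adaptive control approach for time-varying parameters with known periodicity," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[4] M. Yu and D. Huang, "Discrete-time adaptive learning control for parametric uncertainties with unknown periods," in *Proc. IEEE CDC*, 2013.

[5] R. Chi, Z. Hou, and S. Jin, "Data-weighting periodic RLS based adaptive control design and analysis without linear growth condition," *J. Appl. Math.*, 2014.

[6] K. Abidi, "A robust discrete-time adaptive control approach for systems with almost periodic time-varying parameters," *Int. J. Robust Nonlinear Control*, 2014.

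[7] L. Guo, "On critical stability of discrete-time adaptive nonlinear control," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[8] C. Li and L.-L. Xie, "On robust stability of discrete-time adaptive nonlinear control," *Syst. Control Lett.*, vol. 55, 2006.

[9] Z. Liu, "Fundamental limits of adaptive stabilization with an unknown growth exponent," arXiv:2609.02740, 2026.

[10] C. Li and L. Guo, "On feedback capability in a class of nonlinearly parameterized uncertain systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[11] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[12] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[13] A. Ya. Khinchin, *Continued Fractions*. Univ. Chicago Press, 1964.

[14] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

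[15] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, vol. 2, 1988.

[16] C. Daskalakis and N. Golowich, "Fast rates for nonparametric online learning: From realizability to learning in games," arXiv:2111.08911, 2021.

[17] I. Doron-Arad, I. Mehalel, and E. Mossel, "Online realizable regression and applications for ReLU networks," arXiv:2602.19172, 2026.

[18] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[19] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed. Wiley, 2003.
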